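# A Short Proof of the Finite Sample Bound for Saddle Point Problems and GTD Algorithms in Markov Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based temporal difference (GTD) algorithms evaluate a policy by running stochastic gradient descent-ascent on a convex-concave problem, with data from a Markov process. Wang, Chen, Liu, Ma and Liu proved a high-probability bound on the primal-dual gap in this setting. Their proof uses an auxiliary projected sequence, a five-term decomposition and seven lemmas. We give a short proof from first principles. Up to a deterministic error, the gap is at most the norm of a single sum of random vectors, and one exponential moment controls that norm. The same estimate gives the bounds with high probability and in expectation. No constant is larger than in the original theorem, the mixing time disappears from the logarithm, and no restriction on the horizon is needed.

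## 1 Introduction

Policy evaluation is the task of estimating the long-term reward of a fixed policy from observed transitions. The GTD algorithms [13, 14] do this with linear function approximation, at a cost per step that is linear in the number of features. Liu et al. [9] identified them as stochastic gradient methods for a saddle point problem and analyzed them for independent data. Transitions along a trajectory are dependent, however. Wang et al. [15, Theorem 1] covered this case with a finite sample bound for general convex-concave problems in terms of the mixing time $\tau$.

Two difficulties meet in that theorem. The sampled gradient is biased, because the current sample is correlated with the current iterate. Also, the primal-dual gap contains a maximum, and the maximizer depends on the whole sample.

The proof in [15] removes the maximum with a second projected recursion, driven by the gradient noise. It then shifts the samples forward by $\tau$ steps, so it must re-index the sums and control the drift of both recursions and of the step sizes. Finally it builds $\tau$ martingales and applies Azuma's inequality and a union bound.

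In this paper we prove the theorem without the second recursion and without shifting the samples. The techniques are as follows. (1) In the noise term, we replace the iterate by its value $\tau$ steps earlier. Samples and step sizes stay in place, so this takes one Lipschitz estimate. (2) The noise term is affine in the point being maximized over. We treat its constant and linear parts as one vector, whose norm bounds the maximum. (3) We bound the exponential moment of this norm by an elementary inequality that allows a nonzero mean, so no martingale has to be constructed.

This has three consequences.

1. The proof consists of three short steps and two lemmas, and it quotes no concentration inequality.
2. One estimate gives both the high-probability bound [15, Theorem 1] and the expectation bound [15, Lemma 1].
3. The result implies the original one term by term. It has $\log(1/\delta)$ in place of $\log(\tau/\delta)$ and does not require $\tau\le T/2$.

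## 2 Preliminaries

### 2.1 Gradient-based TD algorithms

Let $\xi=(s,a,r,s')$ be a transition of a Markov decision process with discount factor $\gamma\in(0,1)$. Let $\Pi$ be its stationary law and $\pi$ the stationary law of the state. The value function $V$ is approximated by $v_x(s)=\varphi(s)^\top x$, with features $\varphi(s)\in\mathbb R^d$. With importance weight $\rho$, put
$$\hat A=\rho\,\varphi(s)\big(\varphi(s)-\gamma\varphi(s')\big)^\top,\qquad \hat b=\rho\, r\,\varphi(s),\qquad \hat C=\varphi(s)\varphi(s)^\top .$$
Let $\hat M=I$ for GTD and $\hat M=\hat C$ for GTD2, and write $A,b,C,M$ for the means under $\Pi$. The GTD algorithms are the case
$$\Phi(x,y,\xi)=y^\top(\hat b-\hat Ax)-\tfrac12\,y^\top\hat My \tag{1}$$
of the following general scheme [9].

Consider the problem
$$\min_{x\in\mathcal X_x}\max_{y\in\mathcal X_y}\ \phi(x,y),\qquad \phi(x,y)=\mathbb E_{\xi\sim\Pi}\,\Phi(x,y,\xi). \tag{2}$$
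Here $\mathcal X=\mathcal X_x\times\mathcal X_y$ is compact and convex, and $\phi$ is convex in $x$ and concave in $y$. No convexity is required of $\Phi(\cdot,\cdot,\xi)$. For $z=(x,y)$, let
$$G(z,\xi)=(\nabla_x\Phi,-\nabla_y\Phi),\qquad g(z)=\mathbb E_{\xi\sim\Pi}\,G(z,\xi)=(\nabla_x\phi,-\nabla_y\phi).$$
From a fixed $z_1\in\mathcal X$ and data $\xi_1,\xi_2,\dots$, the algorithm computes
$$z_{t+1}=\mathcal P_{\mathcal X}\big(z_t-\alpha_tG(z_t,\xi_t)\big), \tag{3}$$
where $\mathcal P_{\mathcal X}$ is the Euclidean projection. We abbreviate
$$\Gamma=\sum_{t=1}^T\alpha_t,\qquad S=\sum_{t=1}^T\alpha_t^2 .$$
The output is $\tilde z=(\tilde x,\tilde y)=\Gamma^{-1}\sum_{t=1}^T\alpha_tz_t$, and its primal-dual gap is
$$\mathrm{Err}_\phi(\tilde z)=\max_{y\in\mathcal X_y}\phi(\tilde x,y)-\min_{x\in\mathcal X_x}\phi(x,\tilde y).$$

### 2.2 Related work

The closest work is [15]. It combines the auxiliary sequence of Nemirovski et al. [10] with the treatment of mixing data by Duchi et al. [5]; see also [1]. Later work on variational inequalities with Markov noise bounds the expected gap of batched extragradient and mirror-prox methods [3, 12]. The unbatched bound in [12] keeps the maximum outside the expectation. These results concern other algorithms and do not give the theorem of [15], of which we know no earlier simplification.

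Our ingredients have the following sources.

- The regret estimate in Step 1 is standard [10].
- Stepping back by a mixing time and splitting time into residue classes appear in [5, 1] and are used in [15]. Step 2 has the form used for TD learning by Bhandari et al. [4].
- Bounding the maximum through the norm of the accumulated noise is familiar for independent data; see, for example, [2].
- The potential $\cosh\|\cdot\|$ is due to Pinelis [11]. Lemma 1 is a variant of his estimate, which we obtain by reduction to the two-point case of Hoeffding's lemma [6].
- Combining residue classes by convexity, instead of a union bound, goes back to Hoeffding [6] and Janson [7].

Vector concentration for Markov chains can also be obtained through the Poisson equation [8]. We claim no novelty for concentration bounds of this type. Our contribution is the direct reduction of the theorem to one such bound, together with a short proof of that bound.

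## 3 Main Theorems

Theorem 1 treats the general problem (2), and Theorem 2 applies it to GTD. Complete proofs are in Section 5. The assumptions are numbered as in [15]. Assumptions 3 and 4 are needed only for GTD.

**Assumption 1 (Bounded parameter).** The diameter of $\mathcal X$ is at most $D$, where $D>0$.

**Assumption 2 (Step size).** The step sizes are deterministic, and $\alpha_0\ge\alpha_1\ge\alpha_2\ge\dots>0$.

**Assumption 3 (Problem solvable).** $A$ and $C$ are invertible.

**Assumption 4 (Bounded data).** $\|\varphi(s)\|_\infty\le L$, $|r|\le R_{\max}$ and $0\le\rho\le\rho_{\max}$.

**Assumption 5 (Lipschitz).** $\|G(z,\xi)\|\le L_1$ for all $z\in\mathcal X$, where $L_1>0$.

**Assumption 6 (Smooth).** $\|G(z,\xi)-G(z',\xi)\|\le L_2\|z-z'\|$ for all $z,z'\in\mathcal X$.

Assumptions 5 and 6 are written in the form in which the proofs of [15] use them, with the same $L_1$ and $L_2$. As in those proofs, they hold for $\Pi$-almost every $\xi$ and, almost surely, at the observed samples.

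Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and let $P^{t+k}_{[t]}$ be the conditional law of $\xi_{t+k}$ given $\mathcal F_t$.

**Assumption 7 (Mixing time).** For the chosen $\eta>0$, the integer $\tau=\tau(\eta)\ge0$ satisfies
$$\int\big|dP^{t+\tau}_{[t]}-d\Pi\big|\le\eta\quad\text{almost surely, for every }t\ge1 .$$

The uniform mixing time of [15] has this property, since the distance of a Markov chain from its stationary law does not increase with the lag. We use nothing else about the data.

### 3.1 Finite Sample Bound for Convex-concave Saddle Point Problem

**Theorem 1.** *Suppose Assumptions 1, 2, 5, 6 and 7 hold. For $T\ge1$ and $\delta\in(0,1]$, define*
$$\mathcal B_T(\delta)=\frac1\Gamma\Big[D^2+\tfrac12L_1^2S+(5L_1^2+2L_1L_2D)\tau S+2L_1D\eta\Gamma+2L_1D\alpha_1\tau+2L_1D\sqrt{2\tau S\log\tfrac1\delta}\,\Big].$$
*Then $\mathrm{Err}_\phi(\tilde z)\le\mathcal B_T(\delta)$ with probability at least $1-\delta$. Moreover, $\mathbb E\,\mathrm{Err}_\phi(\tilde z)\le\mathcal B_T(1)$.*

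*Proof Sketch of Theorem 1.* The regret estimate for (3) leaves only a noise term, maximized over $z\in\mathcal X$. Replacing $z_t$ by $z_{t-\tau}$ in this term costs $O(\tau S+\tau\alpha_1)$. What remains is the inner product of a vector $u_z$ of norm at most one with a sum $\sum_tY_t$ that does not involve $z$. Given $\mathcal F_{t-\tau}$, each $Y_t$ lies in a ball of radius $2L_1D\alpha_t$, and its mean has norm at most $\eta$ times that radius. Lemma 2 below bounds the norm of any such sum.

**Remark.** (1) For $\tau\le T/2$, the bound of [15, Theorem 1] is
$$\frac1\Gamma\Big[D^2+\tfrac52L_1^2S+(6L_1^2+2L_1L_2D)\tau S+2L_1D\eta\Gamma+6L_1D\alpha_0\tau+8L_1D\sqrt{2\tau(S+\tau\alpha_0)\log\tfrac\tau\delta}\,\Big],$$
with the last term read as zero when $\tau=0$. The bound of [15, Lemma 1] omits the last term. Each term is at least the corresponding term of $\mathcal B_T(\delta)$, so both results follow with their stated constants.

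(2) For $\tau\ge1$ and the constant step size $\alpha_t=1/\sqrt{\tau T}$, the bound is $O\big(\eta+\sqrt{\tau\log(e/\delta)/T}\big)$. The implied constant depends only on $D$, $L_1$ and $L_2$.

### 3.2 Finite Sample Bounds for GTD Algorithms

In [15], the GTD bounds are obtained by inserting the gap bounds into Propositions 4 and 5 of [9]. Theorem 1 can be inserted in the same way. To keep this paper self-contained, we derive a direct version, with its own problem-dependent prefactor.

**Proposition 1.** *Under Assumption 4, the objective (1) satisfies Assumptions 5 and 6 with*
$$L_2=(1+\gamma)\rho_{\max}L^2d+\max\{1,L^2d\},\qquad L_1=L_2\max_{z\in\mathcal X}\|z\|+\rho_{\max}R_{\max}L\sqrt d .$$

Write $\lambda_H$ and $\nu_H$ for the largest and smallest eigenvalues of a symmetric matrix $H$, and let $x^*=A^{-1}b$.

**Theorem 2.** *Suppose Assumptions 1–4 and 7 hold, $x^*\in\mathcal X_x$, and $M^{-1}(b-Ax)\in\mathcal X_y$ for all $x\in\mathcal X_x$. Then, with probability at least $1-\delta$,*
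$$\|V-v_{\tilde x}\|_\pi\le\|V-v_{x^*}\|_\pi+\sqrt{2K\,\mathcal B_T(\delta)} .$$
*Here $K=\lambda_M/\big((1-\gamma)^2\nu_C\big)$ in the on-policy case and $K=\lambda_C/\nu_{A^\top M^{-1}A}$ in the off-policy case. The same bound holds in expectation with $\mathcal B_T(1)$.*

Some condition on the domains is necessary here, since $x_t$ never moves if $\mathcal X_y=\{0\}$. This condition, the approximation error and the $\eta$ term are left implicit in [15, Theorem 2].

## 4 Conclusion

The finite sample bound of [15] follows from a regret estimate, a Lipschitz estimate and a Hoeffding-type bound for one vector sum. Because the noise is affine in the comparison point, the maximum in the gap costs only one extra coordinate in that sum.

## 5 Supplementary

Section 5.1 states two lemmas and proves the results of Section 3. Section 5.2 proves the lemmas.

### 5.1 Proofs

#### 5.1.1 Proof of Theorem 1

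Both lemmas concern random vectors in a Euclidean space of any dimension. The first is used only to prove the second.

**Lemma 1.** *If $Y$ takes values in a closed ball of radius $c>0$, then*
$$\mathbb E\cosh\|Y\|\le e^{c^2/2}\cosh\|\mathbb EY\| .$$

**Lemma 2.** *Let $\tau\ge1$. For $\tau<t\le T$, let $Y_t$ be a bounded $\mathcal F_t$-measurable vector. Suppose there are constants $c_t>0$ and $\mathcal F_{t-\tau}$-measurable vectors $m_t$ such that, almost surely,*
$$\|Y_t-m_t\|\le c_t,\qquad \big\|\mathbb E[Y_t\mid\mathcal F_{t-\tau}]\big\|\le\eta c_t .$$
*Then, for every $\lambda>0$,*
$$\mathbb E\exp\Big(\lambda\Big\|\sum_tY_t\Big\|\Big)\le2\exp\Big(\lambda\eta\sum_tc_t+\frac{\lambda^2\tau}2\sum_tc_t^2\Big).$$

**Proof of Theorem 1.** For $w,z\in\mathcal X$, put
$$\Delta(w,\xi)=g(w)-G(w,\xi),\qquad f_z(w,\xi)=(w-z)^\top\Delta(w,\xi).$$
The map $\Delta(\cdot,\xi)$ is bounded by $2L_1$ and is $2L_2$-Lipschitz. Hence $f_z(\cdot,\xi)$ is bounded by $2L_1D$ and is $2(L_1+L_2D)$-Lipschitz.

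For $t>\tau$, the iterate $z_{t-\tau}$ is $\mathcal F_{t-\tau}$-measurable, so Assumptions 5 and 7 give
$$\big\|\mathbb E[\Delta(z_{t-\tau},\xi_t)\mid\mathcal F_{t-\tau}]\big\|=\Big\|\int G(z_{t-\tau},\xi)\,\big(\Pi-P^t_{[t-\tau]}\big)(d\xi)\Big\|\le L_1\eta. \tag{4}$$

*Step 1: Regret.* For $z=(x,y)\in\mathcal X$, convexity and concavity give
$$\Gamma\big[\phi(\tilde x,y)-\phi(x,\tilde y)\big]\le\sum_{t=1}^T\alpha_t\big[\phi(x_t,y)-\phi(x,y_t)\big]\le\sum_{t=1}^T\alpha_t(z_t-z)^\top g(z_t).$$
Since the projection in (3) is non-expansive,
$$2\alpha_t(z_t-z)^\top G(z_t,\xi_t)\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\alpha_t^2L_1^2 .$$
Summing over $t$ and using $g=G+\Delta$, we obtain
$$\Gamma\,\mathrm{Err}_\phi(\tilde z)\le\tfrac12D^2+\tfrac12L_1^2S+\max_{z\in\mathcal X}\sum_{t=1}^T\alpha_tf_z(z_t,\xi_t). \tag{5}$$
If $\tau=0$, then (4) reads $\|\Delta(z_t,\xi_t)\|\le L_1\eta$, and (5) already proves the theorem. Assume from now on that $\tau\ge1$.

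*Step 2: Delay the iterate.* Step $k$ of (3) moves the iterate by at most $L_1\alpha_k$. By Assumption 2, it follows that $\alpha_t\|z_t-z_{t-\tau}\|\le\tau L_1\alpha_{t-\tau}^2$ for $t>\tau$. We use the bound on $f_z$ for $t\le\tau$ and its Lipschitz constant for $t>\tau$. For all $z\in\mathcal X$ simultaneously, this gives
$$\sum_{t=1}^T\alpha_tf_z(z_t,\xi_t)\le2L_1D\alpha_1\tau+2(L_1^2+L_1L_2D)\tau S+\sum_{\tau<t\le T}\alpha_tf_z(z_{t-\tau},\xi_t). \tag{6}$$

*Step 3: Bound the maximum by a norm.* Factor $(w-z)^\top=u_z^\top Q(w)$, where
$$u_z=\frac1{\sqrt2}\begin{pmatrix}1\\(z_1-z)/D\end{pmatrix},\qquad Q(w)=\sqrt2\begin{pmatrix}(w-z_1)^\top\\ D\,I\end{pmatrix}.$$
By Assumption 1, $\|u_z\|\le1$ and $Q(w)$ has operator norm at most $2D$. Define
$$Y_t=\alpha_tQ(z_{t-\tau})\,\Delta(z_{t-\tau},\xi_t),\qquad N=\Big\|\sum_{\tau<t\le T}Y_t\Big\| .$$
The last sum in (6) equals $u_z^\top\sum_tY_t$, so it is at most $N$ for every $z$. Together with (5), this gives the pathwise bound
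$$\Gamma\,\mathrm{Err}_\phi(\tilde z)\le\tfrac12D^2+\tfrac12L_1^2S+2(L_1^2+L_1L_2D)\tau S+2L_1D\alpha_1\tau+N. \tag{7}$$

By Assumption 5 and (4), Lemma 2 applies with $m_t=\alpha_tQ(z_{t-\tau})g(z_{t-\tau})$ and $c_t=2L_1D\alpha_t$. Writing $Z=N-2L_1D\eta\Gamma$ and $\sigma^2=4L_1^2D^2\tau S$, we get
$$\mathbb E\,e^{\lambda Z}\le2e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda>0 .$$
Take $\lambda=\sqrt{2\log(2/\delta)}/\sigma$. By Markov's inequality, with probability at least $1-\delta$,
$$Z\le\sigma\sqrt{2\log(2/\delta)}\le\sigma\sqrt{2\log2}+\sigma\sqrt{2\log(1/\delta)} .$$
Jensen's inequality with $\lambda=\sqrt{2\log 2}/\sigma$ gives $\mathbb EZ\le\sigma\sqrt{2\log2}$. Finally,
$$\sigma\sqrt{2\log2}\le\frac{D^2}2+\frac{\sigma^2\log2}{D^2}\le\frac{D^2}2+3L_1^2\tau S .$$
Substituting these bounds into (7) proves both claims. ∎

#### 5.1.2 Proof of Theorem 2

**Proof of Proposition 1.** For the objective (1),
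$$G(z,\xi)=\begin{pmatrix}0&-\hat A^\top\\ \hat A&\hat M\end{pmatrix}z-\begin{pmatrix}0\\ \hat b\end{pmatrix}.$$
The matrix has norm at most $\|\hat A\|+\|\hat M\|$. Both constants now follow from $\|\varphi(s)\|\le L\sqrt d$. ∎

**Proof of Theorem 2.** Let $q=\tilde x-x^*$. The maximizer $M^{-1}(b-A\tilde x)$ of $\phi(\tilde x,\cdot)$ lies in $\mathcal X_y$, so $\max_y\phi(\tilde x,y)=\frac12\|Aq\|^2_{M^{-1}}$. Also, $\min_x\phi(x,\tilde y)\le\phi(x^*,\tilde y)\le0$. Hence
$$\|Aq\|_{M^{-1}}^2\le2\,\mathrm{Err}_\phi(\tilde z).$$

We claim that $\|v_q\|_\pi^2\le K\|Aq\|^2_{M^{-1}}$. In the off-policy case this follows from $\|v_q\|_\pi^2=q^\top Cq\le\lambda_C\|q\|^2$. In the on-policy case, $\rho=1$ and both $s$ and $s'$ have law $\pi$ under $\Pi$. Two applications of the Cauchy–Schwarz inequality then give
$$(1-\gamma)\|v_q\|_\pi^2\le q^\top Aq\le\|q\|_M\|Aq\|_{M^{-1}}\le\sqrt{\lambda_M/\nu_C}\;\|v_q\|_\pi\|Aq\|_{M^{-1}},$$
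which proves the claim.

Thus $\|v_{\tilde x}-v_{x^*}\|_\pi\le\sqrt{2K\,\mathrm{Err}_\phi(\tilde z)}$. The result follows from Theorem 1, Proposition 1 and the triangle inequality, with Jensen's inequality for the expectation. ∎

### 5.2 Proof of lemmas

**Proof of Lemma 1.** Write the center of the ball as $p\,\omega$, with $p\ge0$ and $\|\omega\|=1$. Let $\zeta=(\omega^\top Y-p)/c\in[-1,1]$. Then
$$\|Y\|^2\le p^2+2pc\,\zeta+c^2=\frac{1+\zeta}2(p+c)^2+\frac{1-\zeta}2(p-c)^2 .$$
The function $v\mapsto\cosh\sqrt v=\sum_{k\ge0}v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Put $\theta=\mathbb E\zeta$ and $h(v)=\log(\cosh v+\theta\sinh v)$. It follows that
$$\mathbb E\cosh\|Y\|\le\frac{1+\theta}2\cosh(p+c)+\frac{1-\theta}2\cosh(p-c)=\frac{e^{p+h(c)}+e^{-p+h(-c)}}2 .$$
Since $h(0)=0$, $h'(0)=\theta$ and $h''=1-(h')^2\le1$, we have $h(\pm c)\le\pm\theta c+c^2/2$. The right-hand side is therefore at most $e^{c^2/2}\cosh(p+\theta c)$. To finish, note that $|p+\theta c|=|\omega^\top\mathbb EY|\le\|\mathbb EY\|$. ∎

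**Proof of Lemma 2.** Put $\beta=\lambda\tau$ and $\kappa_t=\beta\eta c_t+\beta^2c_t^2/2$. Let $U_t=0$ for $t\le\tau$ and $U_t=U_{t-\tau}+Y_t$ for $\tau<t\le T$. These are the partial sums along residue classes modulo $\tau$, so $\sum_tY_t=\sum_{j=T-\tau+1}^TU_j$.

Given $\mathcal F_{t-\tau}$, the vector $\beta U_t$ lies in the ball of radius $\beta c_t$ about $\beta(U_{t-\tau}+m_t)$. Its conditional mean has norm at most $\|\beta U_{t-\tau}\|+\beta\eta c_t$. Apply Lemma 1 to its conditional law, and use $\cosh(u+v)\le e^v\cosh u$ for $v\ge0$:
$$\mathbb E\big[\cosh\|\beta U_t\|\ \big|\ \mathcal F_{t-\tau}\big]\le e^{\kappa_t}\cosh\|\beta U_{t-\tau}\| .$$
Iterating and using $e^u\le2\cosh u$, we get, for $T-\tau<j\le T$,
$$\mathbb E\,e^{\beta\|U_j\|}\le2\exp\Big(\sum_{t\equiv j\ (\mathrm{mod}\ \tau)}\kappa_t\Big).$$
The triangle inequality and Hölder's inequality with $\tau$ equal exponents now give
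$$\mathbb E\,e^{\lambda\|\sum_tY_t\|}\le\prod_{j=T-\tau+1}^T\Big(\mathbb E\,e^{\beta\|U_j\|}\Big)^{1/\tau}\le2\exp\Big(\frac1\tau\sum_t\kappa_t\Big),$$
which is the stated bound. ∎
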